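# The best order of a derivative-free Chebyshev-type method with N function values per divided difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the order of a seventh order Chebyshev-type method in $\mathbb R^d$ depends on the number $N$ of function values spent on each divided difference. The divided differences come from a fixed rule with bounded nodes and weights, invariant under translation and scaling. No continuity of the rule is assumed, and order is understood uniformly on bounded families of smooth operators. We find the best order for all $d\ge2$ and $N\ge d+1$, except for $N=2d+1$ with even $d\ge10$, where we only place it between six and seven. In particular, order seven requires exactly $2d$ values for $d=2,4,8$, exactly $2d+1$ for $d=3,6$, and exactly $2d+2$ for odd $d\ge5$. The lower bounds come from the topology of spheres, and examples attaining them are given.

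## 1. Introduction

Let $F:\Omega\subseteq\mathbb R^d\to\mathbb R^d$ be smooth, and let $x^*$ be a solution of
$$F(x)=0$$
at which $F'$ is invertible. We consider the Chebyshev-type method of Sharma and Arora [9]. For a fixed real $\gamma\ne0$, one step $x\mapsto x_+$ is
$$y=x-A^{-1}F(x),\qquad z=y-BF(y),\qquad x_+=z-CF(z),\tag{1.1}$$
where
$$\begin{aligned}w&=x+\gamma F(x),\qquad A=[w,x;F],\\ B&=\big(3I-A^{-1}([y,x;F]+[y,w;F])\big)A^{-1},\\ C&=[z,y;F]^{-1}\big(A+[y,x;F]-[z,x;F]\big)A^{-1}.\end{aligned}$$

Argyros and George [1] proved local convergence of (1.1) for any divided difference satisfying certain majorant conditions. Their error bounds are linear, and their examples use the mean of $F'$ over a segment as divided difference. A computation without derivatives has to replace this mean by a formula in values of $F$. We ask what order is then possible.

The choice of formula is known to matter. Grau-Sánchez, Noguera and Amat [7] showed that the coordinatewise divided difference lowers the order of Ostrowski-type methods, and that a symmetrized version with about $2d$ values restores it. They compare particular formulas, which divide by differences of coordinates and are undefined when such a difference vanishes. Here we optimize over all bounded rules.

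The answer depends on a special feature of (1.1). The operator $C$ contains the difference $[y,x;F]-[z,x;F]$, in which $y-x$ and $z-x$ have almost the same direction. We show that high order forces certain moments of the rule to depend continuously on this direction, although the nodes themselves may jump. This leads to questions about the tangent bundle of $S^{d-1}$. Parallelizability settles some of them. The case $N=2d+1$ needs a set-valued hairy ball theorem for the lower bound, and new rules in dimensions 3 and 6.

Section 2 states the main theorem and relates the order to the moments. Section 3 gives the topological restrictions, and Section 4 contains the examples.

## 2. Local convergence

Throughout, $d\ge2$, $n=d-1$, norms are Euclidean, and $S$ is the unit sphere of $\mathbb R^d$.

**Definition 2.1.** A *stencil* at $v\in S$ consists of nodes $p_1,\dots,p_N\in\mathbb R^d$ and weights $\varphi_1,\dots,\varphi_N\in\mathbb R^d$ such that, for every function $f$,
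$$\sum_j\varphi_j=0,\qquad \sum_jp_j\varphi_j^T=I,\qquad \sum_jf(p_j)\langle\varphi_j,v\rangle=\frac{f(v)-f(-v)}2.\tag{2.1}$$
An *$N$-point rule* assigns a stencil to each $v\in S$, with all nodes and weights bounded independently of $v$. For $a=m+sv$ and $b=m-sv$, where $s>0$, it defines
$$[a,b;F]=\frac1s\sum_jF(m+sp_j)\varphi_j^T.$$
We set $[a,a;F]=F'(a)$.

Conditions (2.1) express exactness on affine maps and the secant equation $[a,b;F](a-b)=F(a)-F(b)$. They force $N\ge d+1$, and $N$ includes the values $F(a)$ and $F(b)$. Boundedness means that errors in $F$ are amplified by at most $O(1/\|a-b\|)$. A limit of stencils at $v_k\to v$ is a stencil at $v$.

**Definition 2.2.** A rule gives *order at least $\nu$* if for every $K$ there are $L,r>0$ with the following property. Suppose that $F(x^*)=0$, that $F$ is $C^4$ on the unit ball about $x^*$ with derivatives of orders one to four bounded by $K$, and that $\|F'(x^*)^{-1}\|\le K$. Then, for $\|x-x^*\|<r$, step (1.1) is defined and
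$$\|x_+-x^*\|\le L\|x-x^*\|^\nu.$$
The *order* of the rule is the supremum of such $\nu$. Let $\nu(d,N)$ be the supremum of the orders of all $N$-point rules.

**Theorem 2.3.** *For every $\gamma\neq0$, the best order is as follows, and each listed value is attained.*

| $N$ | $\nu(d,N)$ |
|---|---|
| $d+1$ | $5$ if $d\in\{2,4,8\}$; otherwise $4$ |
| $d+2\le N\le 2d-1$ | $5$ |
| $2d$ | $7$ if $d\in\{2,4,8\}$; otherwise $6$ |
| $2d+1$ | $7$ if $d\in\{2,3,4,6,8\}$; $6$ if $d\ge5$ is odd |
| $N\ge2d+2$ | $7$ |

*For even $d\ge10$ we have $6\le\nu(d,2d+1)\le7$. All upper bounds on the order hold already for polynomial operators of degree at most three.*

The proof is completed in Section 4. For a quadratic form $q$ and a cubic form $c$, scalar or vector valued, define the *moments*
$$Q_v[q]=\sum_jq(p_j)\varphi_j^T,\qquad T_v[c]=\sum_jc(p_j)\varphi_j^T.$$
Extend them by $Q_{sv}=sQ_v$ and $T_{sv}=s^2T_v$ for $s\ge0$. By (2.1),
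$$Q_v[q]v=0,\qquad T_v[c]v=c(v)\qquad(v\in S).\tag{2.2}$$
With $m=(a+b)/2$ and $u=(a-b)/2$, Taylor's formula gives
$$[a,b;G]=G'(m)+Q_u[G''(m)/2]+T_u[G'''(m)/6]+O(\|u\|^3).\tag{2.3}$$

Once $w$ is given, (1.1) is unchanged if $F$ is multiplied on the left by an invertible matrix. We may therefore work with a multiple $G$ of $F$ whose derivative is near $I$. We abbreviate $[a,b]=[a,b;G]$.

**Lemma 2.4.** *Let $G(x^*)=0$ and $G'(x^*)=I+O(\varepsilon)$, with derivatives up to order four bounded near $x^*$. Let $x-x^*$ and $w-x^*$ be $O(\varepsilon)$. Put*
$$a_1=\frac{y-x}2,\quad a_2=\frac{z-x}2,\quad a_3=\frac{z-y}2,\quad q=\frac12G''\Big(\frac{x+y}2\Big),\quad c=\frac16G'''(x^*).$$
*For small $\varepsilon$ the step is defined, $G(y)=O(\varepsilon^2)$, and*
$$G(z)=\big(Q_{a_1}+Q_{(y-w)/2}-Q_{(w-x)/2}\big)[q]\,G(y)+O(\varepsilon^4),\tag{2.4}$$
$$G(x_+)=R\,G(z)+O\big((\varepsilon^3+\varepsilon\|R\|)\|G(z)\|\big),\tag{2.5}$$
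*where*
$$R=(Q_{a_3}+Q_{a_2}-Q_{a_1})[q]+(T_{a_2}-T_{a_1})[c].$$

**Proof.** All divided differences involved are $I+O(\varepsilon)$. Hence they are invertible, and $y-x^*$ and $z-y$ are $O(\varepsilon^2)$.

Let $M=[y,x]+[y,w]-A$. Then $I-MB=(I-MA^{-1})^2=O(\varepsilon^2)$, so
$$G(z)=(I-G'(y)B)G(y)+O(\varepsilon^4)=(M-G'(y))G(y)+O(\varepsilon^4).$$
Insert (2.3) into $M$. The three first derivatives combine to $G'(y)+O(\varepsilon^2)$, which proves (2.4). In particular, $G(z)=O(\varepsilon^3)$.

Next let $D=[z,y]$ and $\Delta=[y,x]-[z,x]$. Since $C=D^{-1}(I+\Delta A^{-1})$ and $D-G'(z)=O(\varepsilon^2)$,
$$I-G'(z)C=D-G'(z)-\Delta+O(\varepsilon^3+\varepsilon\|\Delta\|).$$
When (2.3) is inserted into $D-G'(z)-\Delta$, the first derivatives combine to $O(\varepsilon\|z-y\|)$. Thus $D-G'(z)-\Delta=R+O(\varepsilon^3)$, and $\|\Delta\|\le\|R\|+O(\varepsilon^2)$. Expanding $G(x_+)$ about $z$ gives (2.5). ∎

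**Proposition 2.5.** *Every rule gives order at least $4$. The order is at least $5$ if $Q$ is Lipschitz on $S$, at least $6$ if $Q=0$, and at least $7$ if $Q=0$ and $T$ is Lipschitz on $S$. It never exceeds $7$.*

**Proof.** Take $\varepsilon=\|x-x^*\|$. Since $a_2-a_1=a_3=O(\varepsilon^2)$, Lemma 2.4 bounds $(\|G(z)\|,\|R\|)$ in the four cases by constant multiples of
$$(\varepsilon^3,\varepsilon),\quad(\varepsilon^3,\varepsilon^2),\quad(\varepsilon^4,\varepsilon^2),\quad(\varepsilon^4,\varepsilon^3).$$

For the last assertion, take $\gamma F(\xi)=\xi+\langle\xi,v\rangle^2v$ and $x=\varepsilon v$. By the secant equation, all points stay on $\mathbb Rv$ and follow the scalar method. Their coordinates are $w\sim2\varepsilon$, $y\sim2\varepsilon^2$, $z\sim22\varepsilon^4$ and $x_+\sim132\varepsilon^7$. ∎

We now prove converses.

**Proposition 2.6.** *If a rule has order greater than $6$, then $Q=0$ and $T$ is continuous on $S$.*

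**Proof.** Fix $v\in S$ and write $t=\langle\xi,v\rangle$. Apply the scalar method with $\gamma=1$ to $t-t^2$, starting from $t_x=-\varepsilon$. Its nodes satisfy
$$t_w=-2\varepsilon+O(\varepsilon^2),\qquad t_y=-2\varepsilon^2+O(\varepsilon^3),\qquad t_z=O(\varepsilon^4).$$
Choose a unit vector $h\perp v$, a scalar quadratic form $\kappa$ with $\kappa(v)=-1$, and a scalar cubic form $\chi$ with $\chi(v)=1$. Set $F=G/\gamma$, where
$$G(\xi)=\xi+\kappa(\xi)v+\big(\chi(\xi)-t^3+(t-t_x)(t-t_w)(t-t_y)\big)h.$$
As $\varepsilon\to0$, these operators stay in one class of Definition 2.2, and have a zero $x^*=O(\varepsilon^4)$.

Start from $x=t_xv$. The coefficient of $h$ vanishes at $t_xv$, $t_wv$ and $t_yv$. The secant equation therefore gives $w=t_wv$, $y=t_yv$ and $z=t_zv$. Consequently
$$G(z)=4\varepsilon^4h+O(\varepsilon^4)v+O(\varepsilon^5),\tag{2.6}$$
where the middle term is a scalar multiple of $v$.

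All of $a_1,a_2,a_3$ are positive multiples of $v$, and $a_2=a_1+a_3$. Thus $R=2\varepsilon^2v\,Q_v[\kappa]+O(\varepsilon^3)$. By (2.2), (2.5) and (2.6),
$$G(x_+)=8\varepsilon^6(Q_v[\kappa]h)v+O(\varepsilon^7).$$
Order greater than six forces $Q_v[\kappa]h=0$. The admissible $\kappa$ span all quadratic forms, so $Q_v=0$.

Suppose now that $v_k\to v$ and $T_{v_k}-T_v\to\mathcal E\ne0$. By (2.2), $\mathcal E[\chi]v=0$. We can therefore choose $\chi$ and $h$ with $\mathcal E[\chi]h\ne0$.

Add $(t-t_x)(t-t_w)\beta$ to $G$, where $\beta\in\mathbb R^d$ is small. This leaves $x,w,y$ unchanged, and hence also the stencils used in $B$. So $z$ is a smooth function of $\beta$, with derivative $-2\varepsilon^2(I+O(\varepsilon))$ at $\beta=0$. For each fixed small $\varepsilon$, the inverse function theorem gives $\beta_k\to0$ such that $z-x$ has direction $v_k$. For large $k$,
$$R=\tfrac14\varepsilon^2h\,\mathcal E[\chi]+O(\varepsilon^3),$$
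and (2.6) still holds. Hence $G(x_+)=\varepsilon^6(\mathcal E[\chi]h)h+O(\varepsilon^7)$, a contradiction. ∎

For a stencil at $v$, let $P_v$ be the orthogonal projection onto $E=v^\perp$. Project the nodes and weights, and merge equal nodes by adding their weights. Then discard the origin and all nodes of weight zero. This gives a set $X\subset E$ with weights $\psi_p\neq0$. Since $\pm v$ were nodes,
$$|X|\le N-2,\qquad \sum_{p\in X}p\,\psi_p^T=I_E.\tag{2.7}$$
Call $X$ *balanced* if $\sum_p\kappa(p)\psi_p=0$ for every quadratic form $\kappa$ on $E$. This holds whenever $Q_v=0$.

**Lemma 2.7.** *If $X$ is balanced, then*
$$|X|\ge n+\dim\operatorname{span}\{p\otimes p:p\in X\}\ge2n.$$

**Proof.** In the space of functions on $X$, the linear forms fill a subspace of dimension $n$. The quadratic forms fill a subspace of dimension $\dim\operatorname{span}\{p\otimes p\}$, which is at least $n$ because $X$ contains a basis. The map $f\mapsto\sum f(p)\psi_p$ is injective on the first subspace and zero on the second. Hence they intersect trivially. ∎

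**Proposition 2.8.** *If $N<2d$, the order is at most $5$. If $N=d+1$ and the order exceeds $4$, then $Q$ is continuous on $S$.*

**Proof.** Suppose that the order is at least $\nu\in(4,6)$. Let $v_k\to v$ in $S$, $u_k\to u$ and $\varepsilon_k\downarrow0$. Suppose that the stencils at $v_k$ converge, with limit moment $Q^\infty$, and that $Q^\infty[\kappa]u\ne0$ for some scalar quadratic form with $\kappa(v)=0$. We claim that
$$\mathcal E_k:=Q_{v_k+\varepsilon_ku_k}-Q_{v_k}+\varepsilon_kQ_{u_k}=O(\varepsilon_k^{\nu-4}).\tag{2.8}$$

Drop the index $k$ for a moment and put $t=\langle\xi,v\rangle$. Let $q_0$ be a bounded vector-valued quadratic form with $q_0(v)=0$. Take
$$G(\xi)=\xi+q_0(\xi)+(t+2\varepsilon)(t+\varepsilon)\beta,\qquad F=-G/(2\gamma),\qquad x=-2\varepsilon v.$$
For bounded $\beta$, there is a zero $x^*=O(\varepsilon^2)$. We have $w=-\varepsilon v$, $y=0$ and $z=-2\varepsilon^2B(\beta)\beta$, where $B(\beta)=I+O(\varepsilon)$ is continuous in $\beta$. Brouwer's theorem gives $\beta=-u+O(\varepsilon)$ with $z=2\varepsilon^2u$.

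For $q=q_0+t^2\beta$, Lemma 2.4 now gives
$$G(z)=-2\varepsilon^3Q_v[q]u+O(\varepsilon^4),\qquad R=\varepsilon\mathcal E[q].$$
The assumed order therefore implies
$$\mathcal E[q]\,Q_v[q]u=O(\varepsilon^{\nu-4}+\varepsilon\|\mathcal E\|).$$

If (2.8) failed, then along a subsequence $\varepsilon_k^{\nu-4}=o(\|\mathcal E_k\|)$ and $\mathcal E_k/\|\mathcal E_k\|\to\mathcal E_*\ne0$. Any form $q_0$ vanishing at $v$ is a limit of forms vanishing at $v_k$. Thus
$$\mathcal E_*[q]\,Q^\infty[q]u=0\qquad\text{for }q=\kappa h-t^2u,\quad \kappa(v)=0,\quad h\in\mathbb R^d.$$
The part quadratic in $h$ is $(Q^\infty[\kappa]u)(\mathcal E_*[\kappa]h)h$. The first factor is a nonzero linear function of $\kappa$, so $\mathcal E_*[\kappa]=0$ whenever $\kappa(v)=0$. The part linear in $h$ then gives $\mathcal E_*[t^2]=0$. Hence $\mathcal E_*=0$, a contradiction. This proves (2.8).

Let $N<2d$ and $\nu>5$. Fix $v$. By Lemma 2.7, $X$ is not balanced, so $Q_v[\kappa]u\ne0$ for some $u$ and some $\kappa$ with $\kappa(v)=0$. By (2.8),
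$$Q_{v+\varepsilon u}=Q_v-\varepsilon Q_u+o(\varepsilon).\tag{2.9}$$
By (2.2), the same holds with $v+\eta u$ in place of $u$, for any $\eta>0$. On the other hand, homogeneity and (2.9) give
$$Q_{v+\varepsilon(v+\eta u)}=(1+\varepsilon)Q_v-\varepsilon\eta Q_u+o(\varepsilon).$$
Comparing the two expansions yields $Q_{v+\eta u}=\eta Q_u-Q_v$. Letting $\eta\to0$ and using (2.9) gives $Q_v=0$, a contradiction.

Finally, let $N=d+1$. For every stencil, $X$ is a basis of $v^\perp$ with dual basis $(\psi_p)$. The hypothesis of (2.8) therefore holds for every $u\notin\mathbb Rv$. Given $v_k\to v$ with $v_k\ne v$, write
$$v/\langle v,v_k\rangle=v_k+\varepsilon_ku_k,\qquad u_k\perp v_k,\quad\|u_k\|=1.$$
Applying (2.8) to convergent subsequences shows that $Q_{v_k}\to Q_v$. ∎

## 3. Topological restrictions

For $k=2$ or $3$, define the projected moment
$$W_v(h)=\sum_{p\in X}\langle\psi_p,h\rangle p^{\otimes k},\qquad h\in v^\perp.$$
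It is continuous in $v$ if $Q$, respectively $T$, is continuous. Unlike the nodes, it gives us directions that we can follow as $v$ varies.

**Definition 3.1.** An *axis* of $W_v$ is a unit vector $e\in v^\perp$ for which there are $\ell\in v^\perp$ and $\alpha\ne0$ such that $\langle\ell,e\rangle=1$ and
$$W_v(h)(\ell,\cdot)=\alpha\langle\ell,h\rangle e^{\otimes(k-1)}\qquad(h\in v^\perp).$$
Here the left side denotes contraction with $\ell$. The axis is a *$K$-axis* if $\|\ell\|\le K$ and $|\alpha|\ge1/K$.

For two axes $e,e'$, symmetry of $W_v(h)$ gives
$$\alpha\langle\ell,h\rangle\langle\ell',e\rangle e^{\otimes(k-2)}=\alpha'\langle\ell',h\rangle\langle\ell,e'\rangle e'^{\otimes(k-2)}.$$
If $\langle\ell',e\rangle\neq0$, then $\ell'$ is parallel to $\ell$, and the definition gives $e'=\pm e$. Axes on different lines are therefore biorthogonal to their vectors $\ell$. So the $K$-axes form a set $\Gamma_v=\{\pm e_1,\dots,\pm e_m\}$, with $m\le n$ and
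$$\Big\|\sum_ic_ie_i\Big\|\ge\frac1K\max_i|c_i|.\tag{3.1}$$
If $W$ is continuous, then $\Gamma=\{(v,e):e\in\Gamma_v\}$ is closed.

**Lemma 3.2.** *For each rule there is $K$ such that the following hold for all $v$.*

1. *If $N=d+1$ and $k=2$, there are $n$ pairs of $K$-axes.*
2. *If $N=2d$, $Q=0$ and $k=3$, there are $n$ pairs of $K$-axes.*
3. *If $N=2d+1$, $Q=0$, $k=3$ and $n\ge4$, there is at least one pair.*

**Proof.** Normalize a basis contained in $X$ to unit vectors $e_i$, and let $\ell_i$ be the dual basis.

In case 1, the nodes are $t_ie_i$ with weights $\ell_i/t_i$. Each $e_i$ is an axis with $\alpha=t_i$. Since $\|\ell_i\|\ge1$, bounded nodes and weights give the required bounds.

In the other cases, call $e_i$ *isolated* if $\ell_i$ vanishes on all nodes outside $\mathbb Re_i$. The nodes $t_je_i$ on an isolated line satisfy
$$\sum_jt_j\psi_j=\ell_i,\qquad\sum_jt_j^2\psi_j=0.$$
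There are thus at least two of them. If there are exactly two, then $\sum t_j^3\psi_j=-t_1t_2\ell_i$, so $e_i$ is an axis with $\alpha=-t_1t_2$. The first equation bounds $\ell_i$. Moreover, $t_1(t_2-t_1)\psi_1=t_2\ell_i$. Taking $|t_1|\le|t_2|$, we get $|t_1|\ge1/(2\|\psi_1\|)$, which bounds $|\alpha|$ from below.

By Lemma 2.7, the off-diagonal parts of the tensors $p\otimes p$, in the basis $(e_i)$, span a space of dimension at most $|X|-2n$. If they all vanish, every $e_i$ is isolated. In case 2 this is automatic, and each line carries exactly two nodes. In case 3 at least $n-1$ lines then do.

It remains to consider $|X|=2n+1$ with all nonzero off-diagonal parts proportional. The nodes off the coordinate lines then have a common support $J$.

If $|J|\ge3$, the products $p_ip_j$, $i\neq j$, determine $p$ up to a scalar. The nodes then occupy $n+1$ lines whose tensor squares are independent. Each line must carry at least two nodes, contradicting $|X|=2n+1$.

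If $|J|=2$, the counting argument of Lemma 2.7 puts at least four nodes in the coordinate plane of $J$. The remaining $n-2\ge2$ lines are isolated and share at most $2n-3$ nodes. One of them carries exactly two. ∎

The next lemma adapts the classical proof of the hairy ball theorem. The number of lines in a fibre is allowed to vary.

**Lemma 3.3.** *Let $d$ be odd. There is no closed set $\Gamma$ of unit tangent vectors to $S$ whose fibres have the form $\{\pm e_1,\dots,\pm e_m\}$, with $m\ge1$, and satisfy (3.1) with a fixed $K$.*

**Proof.** Suppose that $\Gamma$ exists, and fix $0<\eta<1/(4dK)$. By closedness and compactness there is $\delta\in(0,\eta)$ with the following property. For every $v$ there is $\hat v$ such that all fibres over the ball $B(v,\delta)$ lie within distance less than $\eta$ of $\Gamma_{\hat v}$. Choose a finite partition of unity $(\rho_\beta)$ subordinate to balls $B(v_\beta,\delta/2)$.

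Given $v$, consider the vectors of those $\Gamma_{v_\beta}$ for which $\rho_\beta(v)>0$. Being at distance less than $2\eta$ is an equivalence relation on them, since distinct points of $\Gamma_{\hat v}$ are at least $1/K$ apart. The classes form at most $n$ opposite pairs. Each class contains at most one vector from each fibre.

Choose one class from each pair, and let $s_i$ be the sum of its vectors with weights $\rho_\beta(v)$. Let $\lambda_i$ be the sum of these weights. Add zero vectors to obtain a list $s_1,\dots,s_n$. By (3.1), each of the $2^n$ sums $\sum_i\pm s_i$ has norm at least $(1/K-n\eta)\max\lambda_i$. Its component along $v$ is at most $n\delta\max\lambda_i$. Hence its projection on $v^\perp$ is nonzero.

Normalize these projections. They form an unordered $2^n$-tuple of unit tangent vectors $\sigma$, independent of the choices made. The tuple is continuous in $v$: locally a single $\hat v$ labels all classes, and each $s_i$ is then continuous.

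The tuples $(v\cos\theta+\sigma\sin\theta)_\sigma$, $0\le\theta\le\pi$, give a homotopy in the symmetric product of $S^n$. It joins $2^n$ copies of the identity to $2^n$ copies of the antipodal map. By the Dold–Thom theorem [4], $\pi_n(SP^\infty S^n)=\mathbb Z$, and the class of a sum of self-maps is the sum of their degrees. Since $n$ is even, we obtain $2^n=-2^n$, a contradiction. ∎

**Proposition 3.4.** *If $d\notin\{2,4,8\}$, then $\nu(d,d+1)\le4$ and $\nu(d,2d)\le6$. If $d\ge5$ is odd, then $\nu(d,2d+1)\le6$.*

**Proof.** Suppose that a rule exceeds one of these bounds. By Propositions 2.6 and 2.8, the relevant $W$ is continuous and Lemma 3.2 applies. In the last case this contradicts Lemma 3.3.

In the first two cases, each fibre of the closed set $\Gamma$ has exactly $2n$ uniformly separated points. Thus $\Gamma\to S$ is a covering. Since $d\ge3$, the sphere is simply connected and the covering is trivial. By (3.1), it supplies $n$ independent continuous tangent fields. But $S^{d-1}$, $d\ge2$, is parallelizable only for $d=2,4,8$, by Bott–Milnor [2] and Kervaire [8]. ∎

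## 4. Examples

**Example 4.1.** Let $g_1,\dots,g_m$ be an orthonormal basis either of $v^\perp$ or of $\mathbb R^d$. The following stencils satisfy (2.1).

- The *one-sided stencil* has nodes $g_i$ with weights $P_vg_i$, and nodes $\pm v$ with weights $\pm v/2-\frac12\sum_iP_vg_i$.
- The *central stencil* has nodes $\pm g_i$ with weights $\pm P_vg_i/2$, and nodes $\pm v$ with weights $\pm v/2$. It has $Q=0$.

Correcting a Jacobian approximation in the direction $v$ in this way is the device of Broyden [3] and Gonzalez [6].

With arbitrary orthonormal bases of $v^\perp$, Proposition 2.5 gives orders at least 4 and 6, using $d+1$ and $2d$ nodes. For $d=2,4,8$, multiplication by the imaginary complex, quaternion or octonion units gives smooth bases, and the orders become at least 5 and 7. The fixed basis of $\mathbb R^d$ gives smooth rules in every dimension, of orders at least 5 and 7, using $d+2$ and $2d+2$ nodes.

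**Example 4.2 (seven nodes in $\mathbb R^3$).** Identify a Euclidean plane $\Pi$ with $\mathbb C$. For $0\le\rho\le1$ and $\sigma=e^{i\pi/4}$, take as nodes the roots of
$$u^5-\rho\sigma u^4-\rho u+\sigma=0.\tag{4.1}$$
For $\rho<1$, this equation says that the degree five Blaschke product $u^4(u-\rho\sigma)/(\rho u-\sigma)$ equals 1. For $\rho=1$, it is $(u^4-1)(u-\sigma)=0$. There are therefore always five distinct roots on the unit circle, and they are uniformly separated by compactness.

Interpolate $f$ at these nodes by a trigonometric polynomial of degree two. Its frequency-one part is a linear function on $\Pi$. Define the weights so that $\sum f(p_j)\varphi_j$ is the gradient of that function. The weights are bounded, and the formula gives the gradient at the origin exactly for polynomials of degree at most two.

A cubic form contains only frequencies one and three. On the nodes, (4.1) gives
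$$u^3=\rho\sigma u^2+\rho\bar u-\sigma\bar u^2.$$
After rotating the nodes by an angle $\theta$, the frequency-one part of the interpolant of $u^3$ is thus $\zeta\bar u$, where $\zeta=\rho e^{4i\theta}$. Consequently **the cubic moment is an affine function of $\zeta$ in the closed unit disc**. At $\zeta=0$ it is independent of the orientation of the nodes. For $|\zeta|=1$ it equals the moment of central differences along the two orthogonal lines at angles $\theta$ and $\theta+\pi/2$.

For $d=3$, use these nodes in $\Pi=v^\perp$ with $\rho=0$ and any orientation. Add $\pm v$ with weights $\pm v/2$. Then $Q=0$ and $T$ is smooth, so the order is seven.

**Example 4.3 (thirteen nodes in $\mathbb R^6$).** This example is an existence proof. It uses the codimensions of multiple eigenvalues, whose relation to vector fields on spheres appears in [5].

For a Euclidean space $E$ of dimension five, let $\mathcal M$ be the manifold of unordered splittings into five orthogonal lines. Let $\mathcal Y$ be the disc bundle whose points consist of a plane $\Pi$, an unordered splitting of $\Pi^\perp$ into three orthogonal lines, and a parameter $\zeta$ in the disc of Example 4.2. A boundary point of the disc splits $\Pi$ into two lines. Glue $\mathcal Y$ to $\mathcal M$ along the resulting finite covering $\partial\mathcal Y\to\mathcal M$, and call the result $Z(E)$.

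A point of $Z(v^\perp)$ provides a stencil with $Q=0$ and at most $2+6+5=13$ nodes. We use $\pm v$, central differences on the lines, and Example 4.2 on $\Pi$. Its moment $T$ is well defined on $Z$ and is smooth on $\mathcal Y$ and $\mathcal M$. We shall find a section of the bundle with fibres $Z(v^\perp)$.

*Step 1: $Z$ is simply connected.* The map $\pi_1(\mathcal M)\to\pi_1(Z)$ is onto, since $\mathcal Y$ is a bundle of two-dimensional discs. Now $\mathcal M$ is the quotient of $SO(5)$ by the signed permutation matrices of determinant one. Quarter turns in coordinate planes generate this group, and a full turn generates $\pi_1(SO(5))$. The quarter-turn loops therefore generate $\pi_1(\mathcal M)$. Each bounds a disc in $\mathcal Y$.

*Step 2: a class of order at most two.* Fix $E=\Pi_1\oplus\Pi_2\oplus\mathbb R$, and let $\mathbb D$ be the closed unit disc. Assigning parameters $\zeta_1,\zeta_2$ to the two planes defines a map
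$$\Theta:\partial(\mathbb D\times\mathbb D)\cong S^3\to Z,$$
because at least one plane is always split. Reflecting both $\Pi_1$ and the last line is an element of the connected group $SO(5)$. It takes $\Theta(\zeta_1,\zeta_2)$ to $\Theta(\bar\zeta_1,\zeta_2)$. By Step 1, $[\Theta]=-[\Theta]$ in $\pi_3(Z)$.

*Step 3: sections over $S^4$.* Let $H$ be a Euclidean bundle of rank five over $S^4$. Choose a smooth symmetric endomorphism of $H$ transverse to the strata of multiple eigenvalues. One double eigenvalue has codimension two, two double eigenvalues have codimension four, and a triple eigenvalue has codimension five. Thus there are no triple eigenvalues, and two double eigenvalues occur at only finitely many points.

Away from these points, let $\delta_1\le\delta_2$ be the two smallest gaps between consecutive eigenvalues. Let $\Pi$ be the spectral plane belonging to the smallest gap, and put $\rho=\delta_1/\delta_2$. The eigenlines give the remaining data. This defines a continuous section of $Z(H)$: the choice of $\Pi$ is immaterial when $\rho=1$, and its splitting is immaterial when $\rho=0$.

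Near an exceptional point, trivialize the two spectral planes and the remaining line. By transversality, the traceless parts of the two $2\times2$ blocks are local coordinates $z_1,z_2\in\mathbb C$. The eigenlines in the $i$th plane make the angle $\frac12\arg z_i$ with the chosen frame. On a small sphere $\max|z_i|=r$, our section is therefore
$$\Theta\Big(\frac{z_1^2}{r|z_1|},\frac{z_2^2}{r|z_2|}\Big),$$
with the quotients extended by zero. Its class is $4[\Theta]=0$, so it extends across the enclosed ball. Hence $Z(H)$ has a section over all of $S^4$.

*Step 4: the rule.* Since $S^5=SU(3)/SU(2)$, the tangent bundle of $S^5$ has structure group $SU(2)$. Its classifying map into $BSU(2)=\mathbb HP^\infty$ deforms into the 5-skeleton $S^4$. Thus $TS^5$ is pulled back from a rank five bundle over $S^4$, and Step 3 gives a continuous section of $Z(TS^5)$.

To make $T$ Lipschitz, triangulate the $\mathcal M$-bundle smoothly, lift the triangulation through the covering, and extend it over the $\mathcal Y$-bundle. The base point and $T$ are then piecewise smooth functions on a finite polyhedron. Simplicial approximation of the section gives a Lipschitz map $v\mapsto(v',T')$. Here $v'$ is uniformly close to $v$, and $T'$ is the moment of one of our stencils at $v'$. Rotate this stencil in the plane of $v'$ and $v$ so that $v'$ goes to $v$. The resulting 13-point rule has $Q=0$ and Lipschitz $T$, and hence order seven.

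**Proof of Theorem 2.3.** The upper bounds are Propositions 2.5, 2.8 and 3.4, whose test operators have degree at most three. Examples 4.1–4.3 attain the listed values, since nodes of weight zero may always be added. They also give $\nu(d,2d+1)\ge6$ for every $d$. ∎

**Remark 4.4.** The bounds concern the worst case of (1.1) with a fixed divided difference. The test polynomials vary with the starting error within a bounded family, and a particular orbit may converge faster. Rules with unbounded weights, and variants of (1.1) that coordinate the stencils of different divided differences, are not covered. We have not determined whether $2d+1$ values give order seven for even $d\ge10$.
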